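# The Worst-Case Error of Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case error of correlation clustering in the generalized planted partition model of Joachims and Hopcroft (2005). For $n$ vertices and signal-to-noise ratio $s$, with $s\to0$ and $ns\to\infty$, the worst-case fraction of misclassified pairs is $(1+o(1))\ln(ns)/(ns)$. The earlier bound was $(2+o(1))\ln(n)/(ns)$. We also prove a finite-sample bound that covers sparse graphs, and show that the best possible estimator makes asymptotically half as many errors in the worst case.

## 1. Introduction

How many pairs of objects does a clustering algorithm get wrong when nothing is known about the number or the sizes of the clusters? Which inputs are hardest for it? Could another algorithm do better?

We answer these questions for correlation clustering (Bansal et al., 2004). Joachims and Hopcroft (2005) studied independent edge weights in $[a,b]$ whose means are at least $\mu$ within clusters and at most $-\mu$ between clusters. With $s=4\mu^2/(b-a)^2$, their main theorem bounds the fraction $Err$ of misclassified pairs by

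$$P(Err\ge\epsilon)\le e^{\,n\ln n-\epsilon n(n-1)s/2}.\tag{1}$$

Later work on noisy correlation clustering concentrated on efficient algorithms (Mathieu & Schudy, 2010; Makarychev et al., 2015). In block models, recovery limits are known for clusters of equal or comparable size (Chen & Xu, 2016; Zhang & Zhou, 2016; Chin et al., 2025), and the rate for estimating the matrix of means is known up to constants (Gao et al., 2015). Gösgens and Dreveton (2025) allow arbitrary sizes when edges between clusters are very rare. Closest to our lower bounds are the sharp thresholds of Hajek et al. (2017) for one hidden cluster and of Banks et al. (2018) for many equal Gaussian blocks. To our knowledge, no earlier result gives the worst-case error of correlation clustering, or the minimax constant over arbitrary partitions.

This paper has three results. First, we replace $\ln n$ in (1) by $\ln\min\{n,5ns+6\}$, and let a variance bound take the place of the range. Second, as our main result, we find the exact leading term of the worst-case error for weak signals. The partition is arbitrary, and every edge may have its own distribution. Third, we compute the minimax error over all estimators.

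## 2. Correlation Clustering

A *pair* $ij$ is an ordered pair of distinct vertices in $[n]$. A partition $S$ *joins* a pair if both vertices lie in one of its clusters, and $J(S)$ is the set of joined pairs. Correlation clustering returns a partition $\hat S$ that maximizes

$$score(S)=\sum_{ij\in J(S)}W_{ij}.$$

This is equivalent to minimizing the weight of disagreements, since the two quantities add up to a constant. Ties may be broken by any rule that depends only on $W$.

## 3. Generalized Planted Partition Model

Fix a true partition $S^*$. Pairs in $J(S^*)$ are *inner* pairs, and the others are *cross* pairs.

**Definition 1 (Joachims & Hopcroft, 2005)** *The weights $W_{ij}$ are independent and lie in $[a,b]$, where $a<0<b$. Their means satisfy $M_{ij}\ge\mu_+>0$ on inner pairs and $M_{ij}\le\mu_-<0$ on cross pairs. We put $\mu=\min\{\mu_+,-\mu_-\}$.*

A partition $S$ *misclassifies* the $d_+(S)$ inner pairs that it separates and the $d_-(S)$ cross pairs that it joins. We write $d=d_++d_-$ and $Err(S)=d(S)/(n(n-1))$. Note that

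$$score(S)-score(S^*)=\sum_{\text{joined cross}}W_{ij}-\sum_{\text{separated inner}}W_{ij}.\tag{2}$$

## 4. Analysing the Error of Correlation Clustering

### 4.1. Error Bound for Finite Samples

The term $n\ln n$ in (1) comes from a union bound over all partitions. We first show that partitions with few clusters suffice. The averaging step is standard, and Bansal et al. (2004) use a similar reduction. Let $\mathbf 1$ be the partition with one cluster.

**Lemma 1** *Let $\Phi(S)$ be an affine function of the indicator vector of $J(S)$. For every $S$ and integer $k\ge2$, some $S'$ with at most $k$ clusters satisfies $\Phi(S')\ge(1-1/k)\Phi(S)+\Phi(\mathbf 1)/k$.*

**Proof** Give each cluster of $S$ one of $k$ colors uniformly and independently, and merge clusters of equal color. The right-hand side is the expected value of $\Phi$. ∎

**Lemma 2** *Consider a set of pairs of which $n_0$ are cross pairs. Let them carry independent variables with $Ee^{t\zeta_{ij}}\le e^{st^2/2}$ for $|t|\le1$. Let $\Phi(S)$ be the sum of $\zeta_{ij}-s/2$ over those of the pairs that $S$ misclassifies. For every $u$ and integer $k\ge2$,*

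$$P\big(\max_S\Phi(S)\ge u\big)\le k^ne^{sn_0/k-(1-1/k)u}.$$

**Proof** Fix $S'$ and expand $\Phi(S')-\Phi(\mathbf 1)/k$. If $S'$ misclassifies $ij$, then $\zeta_{ij}$ has coefficient $1$ or $1-1/k$. Otherwise its coefficient is $-1/k$ for a cross pair and $0$ for an inner pair. Hence

$$Ee^{\Phi(S')-\Phi(\mathbf 1)/k}\le e^{sn_0/(2k)+sn_0/(2k^2)}\le e^{sn_0/k}.$$

Now apply Lemma 1, Markov's inequality, and a union bound over at most $k^n$ choices of $S'$. ∎

**Theorem 1** *Let $\sigma^2\ge\min\{(b-a)^2/4,\ |a|b+2\mu(b-a)\}$ and $s=\mu^2/\sigma^2$. For $0<\epsilon\le1$,*

$$P(Err(\hat S)\ge\epsilon)\le e^{\,n\ln\min\{n,\,5ns+6\}-\epsilon n(n-1)s/2}.\tag{3}$$

**Proof** We bound the probability that (2) is nonnegative for some $S$ with $Err(S)\ge\epsilon$. Replace each cross weight by its convex combination with $b$ that has mean $-\mu$. Replace each inner weight by its convex combination with $a$ that has mean $\mu$. This can only increase (2), so we may assume that all means are $\pm\mu$.

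Each variance is then at most $(b-M_{ij})(M_{ij}-a)\le|a|b+\mu(b-a)$. Hoeffding's lemma or Bernstein's moment bound gives $Ee^{t(W_{ij}-M_{ij})}\le e^{\sigma^2t^2/2}$ for $|t|\le\mu/\sigma^2$. Put $\zeta_{ij}=\pm(\mu/\sigma^2)(W_{ij}-M_{ij})$, with the plus sign on cross pairs. Every $S$ as above has $\Phi(S)\ge sd(S)/2\ge u$, where $u=\epsilon n(n-1)s/2$.

A direct union bound gives probability at most $n^ne^{-u}$. Lemma 2 with $k=\lceil3ns/2\rceil+1$ gives at most

$$k^ne^{3sn^2/(2k)-u}\le(ek)^ne^{-u}\le(5ns+6)^ne^{-u}.\qquad∎$$

For example, take $n=10^6$, weights in $[-1,1]$ and $\mu=0.01$. At 95% confidence, (1) bounds the error rate by 27.7%, while (3) bounds it by 12.5%.

### 4.2. Application: Sparse Networks

**Corollary 1** *Let directed edges appear independently, with probability at least $p$ on inner pairs and at most $q<p$ on cross pairs. Let $W_{ij}$ be the edge indicator minus $(p+q)/2$. Then (3) holds with $s=(p-q)^2/(6p)$.*

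**Proof** Here $\mu=(p-q)/2$ and $|a|b+2\mu(b-a)\le3p/2$. ∎

For a fixed ratio $p/q$, the error vanishes as soon as $np\to\infty$. The bound (1) needs $np\gg\sqrt{n\ln n}$.

## 5. Asymptotic Behavior

We now let $s=4\mu^2/(b-a)^2\to0$ and $ns\to\infty$. Theorem 1 gives an error of at most $(2+o(1))\ln(ns)/(ns)$. We will show that the correct constant is $1$.

Theorem 1 compares $\hat S$ only with $S^*$. To gain the factor two, we also compare it with other wrong partitions. If the error were too large, many vertices would lie in clusters that collect an excessive amount of noise. We show that these vertices could then be regrouped with a higher score.

Rescale so that $b-a=2$. Then $s=\mu^2$, and the variances $\sigma_{ij}^2$ are at most $1$. Put

$$L=\ln(n\mu^2),\qquad m=\frac{L}{2\mu^2},\qquad K=\lceil\sqrt L\rceil.$$

All asymptotic estimates are uniform over the models of Definition 1. "With high probability" means with probability $1-O(e^{-n})$. Scores and losses are $O(n^2)$, so the exceptional events are negligible in expectations.

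### 5.1. How Large Can the Noise Be?

Let $\xi_{ij}=W_{ij}-M_{ij}$. Let $N(S)$ be the sum of $\xi_{ij}$ over joined cross pairs, let $\Pi(S)$ be the sum of $|M_{ij}|$ over misclassified pairs, and put

$$G(S)=N(S)-\Pi(S).$$

For a partition of a subset $U$, only pairs inside $U$ count. Note that $\Pi\ge\mu d$.

**Lemma 3** *Fix $\theta>0$. With high probability:*

*(a) Every partition $S$ of every $U\subseteq[n]$ has $N(S)\le\theta\mu d_-(S)+\mu m|U|/\theta+o(nm\mu)$.*

*(b) $\Pi(\hat S)=O(nm\mu)$ and $G(\hat S)\ge\max_SG(S)-o(nm\mu)$.*

**Proof** For (a), apply Lemma 2 on the vertex set $U$ to the cross pairs, with $\zeta=\lambda\xi$, $\lambda=2\theta\mu$, variance parameter $\lambda^2$ and $k=\lceil e^L\rceil$. With probability at least $1-e^{-2n}$, all $S$ satisfy $\lambda N(S)\le\lambda^2d_-(S)/2+L|U|+O(n)$. Take a union bound over $U$.

For (b), let $N_+(S)$ be the sum of $\xi_{ij}$ over separated inner pairs, so that (2) equals $G-N_+$. Apply Lemma 2 to the inner pairs with $\zeta=\pm\mu\xi/\sqrt L$, $k=2$ and $u=4n$. It gives

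$$|N_+(S)|\le\big(\Pi(S)/2+8nm\mu\big)/\sqrt L\quad\text{for all }S.$$

Part (a) with $\theta=1/2$ gives $G\le O(nm\mu)-\Pi/2$. Both $G$ and $G-N_+$ vanish at $S^*$. Their maximizers therefore have $\Pi=O(nm\mu)$ and $N_+=o(nm\mu)$, which proves (b). ∎

We need two more tools. A *skeleton* over a partition is a family of disjoint labeled sets, each lying in some cluster $T$ and having at least $\max\{m,|T|\}/K$ vertices. The labels come from a fixed set of size at most $e^L$ and may repeat. The next lemma uses only that $L\to\infty$ and $L=O(m)$.

**Lemma 4** *(a) Every partition has at most $e^{o(nL)}$ skeletons.*

*(b) Let some pairs carry independent, centered, uniformly bounded variables of total variance $O(nL)$. With high probability, their sum over $J(S)$ is at most $3nL^{3/4}$ for every $S$.*

**Proof** A skeleton has at most $K$ sets in each cluster and at most $nK/m$ sets overall. So there are at most $(K+1)^ne^{nKL/m}$ skeletons.

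For (b), Lemma 1 with $k=2$ shows that it suffices to bound the absolute value of the sum by $nL^{3/4}$ for the partitions with at most two clusters. By Bernstein's inequality, each of these at most $2^n$ bounds fails with probability $e^{-\Omega(n\sqrt L)}$. ∎

### 5.2. When Does the Noise Contain a Good Clustering?

Let $\psi_{ij}(\lambda)=\ln Ee^{\lambda\xi_{ij}}$. *Tilting* a weight by $\lambda$ multiplies its law by $e^{\lambda\xi_{ij}-\psi_{ij}(\lambda)}$. For $\lambda=O(\mu)$ this factor is $1+O(\mu)$, so $\psi_{ij}''(\lambda)=(1+O(\mu))\sigma_{ij}^2$. Thus, up to factors $1+O(\mu)$,

$$\psi_{ij}'(\lambda)\approx\lambda\sigma_{ij}^2,\qquad\psi_{ij}(\lambda)\approx\lambda\psi_{ij}'(\lambda)-\psi_{ij}(\lambda)\approx\lambda^2\sigma_{ij}^2/2.\tag{4}$$

The next definition describes a family of partitions with enough entropy to pay for prescribed tilts.

**Definition 2** *Fix a constant $C$. A design on $U$ is a random partition of $U$ with finitely many outcomes. Some of its clusters, called groups, carry distinct labels from a fixed set of size at most $e^L$. Groups have at most $2m$ vertices. Every joined cross pair lies in a group and carries a tilt $\lambda_{ij}\in[0,C\mu]$, which may depend on the outcome. There must be fixed numbers $h_i(l)$ with two properties.*

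*(D1) For every $A\subseteq U$ and all labels $l_i$, the probability that each $i\in A$ lies in group $l_i$ is at most $\exp\big(2nL^{3/4}-\sum_{i\in A}h_i(l_i)\big)$.*

*(D2) For every subset $A$ of a group $l$, the sum of $\lambda_{ij}^2\sigma_{ij}^2/2$ over the cross pairs in $A$ is at most $\sum_{i\in A}h_i(l)$.*

*The value of the design is the expectation of $\sum\lambda_{ij}\sigma_{ij}^2-\Pi(S)$ over its outcomes $S$.*

**Lemma 5** *With high probability, for every $U$ and every design on $U$, some partition $S$ of $U$ has $G(S)\ge\text{value}-o(nm\mu)$.*

The proof combines a conditional second moment, as in Banks et al. (2018), with the idea of Frieze (1990) of amplifying a small probability by concentration.

**Proof** It suffices to treat one design with failure probability $e^{-2n}$. We can then choose a design of nearly maximal value for each $U$ and take a union bound.

For an outcome $S$, let $\Lambda_S=\prod e^{\lambda_{ij}\xi_{ij}-\psi_{ij}(\lambda_{ij})}$ be the density of the tilted law. Let $\mathcal E_S$ be the event that

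- $N(S)\ge\sum\lambda_{ij}\sigma_{ij}^2-o(nm\mu)$, and
- for every partition $S'$, the factors of $\Lambda_S$ on $J(S')$ have product at most $\exp\big(\sum\lambda_{ij}^2\sigma_{ij}^2/2+o(nL)\big)$, where the sum is over the same pairs.

By (4), Chebyshev's inequality and Lemma 4(b), the error terms can be chosen so that $\mathcal E_S$ has tilted probability at least $1/2$.

Call $S$ *useful* if $\sum\lambda_{ij}\sigma_{ij}^2-\Pi(S)\ge\text{value}-1$. The left side is $O(n^2)$, so useful outcomes have probability $\Omega(n^{-2})$. Define a function of $W$ by

$$Z=E_S\big[1_{\{S\text{ useful}\}}\Lambda_S1_{\mathcal E_S}\big].$$

Then $EZ=\Omega(n^{-2})$.

For the second moment, take independent outcomes $S$ and $S'$. The intersections of their groups that have at least $2m/K$ vertices form a skeleton over $S'$, which we label by the groups of $S$. The other intersections contain at most $2nm/K$ pairs.

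Bound the factors of $\Lambda_S$ on $J(S')$ using $\mathcal E_S$ and (D2). The remaining factors of $\Lambda_S\Lambda_{S'}$ involve distinct pairs and have mean one. Hence

$$E_W[\Lambda_S\Lambda_{S'}1_{\mathcal E_S}]\le\exp\Big(\sum_{i\in\text{skeleton}}h_i(l_i)+o(nL)\Big).$$

Now fix $S'$ and average over $S$. Each skeleton contributes at most $e^{o(nL)}$ by (D1), so Lemma 4(a) gives $EZ^2\le e^{o(nL)}$. Therefore $P(Z>0)\ge(EZ)^2/EZ^2\ge e^{-o(nL)}$.

Let $f(W)$ be the maximum of $G$ over the outcomes. If $Z>0$, then $f\ge u$, where $u=\text{value}-o(nm\mu)$. The function $f$ is convex and $\sqrt{2nm}$-Lipschitz.

Talagrand's (1995) inequality states that, for independent coordinates in an interval of length $2$ and a convex set $\mathcal A$, we have $P(\mathcal A)\,P(\mathrm{dist}(W,\mathcal A)\ge t)\le e^{-t^2/16}$. It yields

$$P(f\le u-t)\,P(f\ge u)\le e^{-t^2/(32nm)}.$$

Since $L=2m\mu^2$, some $t=o(nm\mu)$ makes $P(f\le u-t)\le e^{-2n}$. ∎

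### 5.3. How Large Is the Error?

The next lemma will tell us which vertices of a cluster to regroup. In its application, $z_i$ measures entropy, $v_{ij}$ variance, and $u_{ij}$ the size of a mean.

Let $I$ be a finite set with masses $\pi_i>0$ of total at most $w$. For all $i,j\in I$, including $i=j$, let $z_i\in(0,1]$ and $0\le v_{ij}\le1\le u_{ij}$. Put

$$\chi_{ij}=1-(1-z_i)(1-z_j),\qquad\tilde v_{ij}=\chi_{ij}v_{ij}.$$

For $B\subseteq I$ write $\pi(B)=\sum_{i\in B}\pi_i$, $z(B)=\sum_{i\in B}\pi_iz_i$ and $u(B)=\sum_{i,j\in B}\pi_i\pi_ju_{ij}$. Define $v(B)$, $\tilde v(B)$ and $\chi(B)$ like $u(B)$. Finally, put

$$H=z(I),\quad\alpha=\pi(I)^2-v(I),\quad\beta=u(I)-\pi(I)^2,\quad\Gamma=2w-\frac{w^2}H-\alpha-\beta.$$

**Lemma 6** *Suppose that $H(w^2-\alpha)\ge w^2$ and $\Gamma>0$. Let the nonempty set $B$ maximize $r=\tilde v(B)/z(B)$, and put $F=rz(B)^2/u(B)$. Then $r\le2\pi(B)$ and $\Gamma\le F\le z(B)$.*

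**Proof** The first hypothesis gives $H\ge1$ and $\alpha/w^2\le1-1/H$. The second gives $w<2H$ and $\alpha<H$. Put $\Delta=\pi(I)-H$, $g=H-\alpha/H>0$ and $r_0=g+2\Delta$.

Every set $A$ has $\chi(A)=z(A)(2\pi(A)-z(A))$. Since $\chi_{ij}-(1-v_{ij})\le\tilde v_{ij}\le\chi_{ij}$,

$$r_0\le\tilde v(I)/H\le r\le2\pi(B)-z(B)\le z(B)+2\Delta.$$

Together with $u(B)\ge\pi(B)^2$, this gives both upper bounds. It also gives $z(B)\ge g$.

We have $u(B)\le(z(B)+\Delta)^2+\beta$, and $z^2/((z+\Delta)^2+\beta)$ is nondecreasing in $z$. Using $X^2/Y\ge2X\sqrt t-tY$, we get for every $t>0$

$$F\ge\frac{r_0g^2}{gr_0+\Delta^2+\beta}\ge g-g(1-\sqrt{tr_0})^2-t(\Delta^2+\beta).$$

Take $t=1/\max\{H,r_0\}$. Then $g/H\le tr_0\le1$, so

$$g(1-\sqrt{tr_0})^2\le\frac{(H-g)^2}{4H}=\frac{\alpha^2}{4H^3}\le\frac{\alpha^2}{w^2}\le\alpha-\frac\alpha H.$$

Since $\Delta\le w-H$ and $t\le1/H\le1$, we obtain $F\ge H-\alpha-(w-H)^2/H-\beta=\Gamma$. ∎

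**Theorem 2** *Let $s=4\mu^2/(b-a)^2\to0$ and $ns\to\infty$. Uniformly over all true partitions and all weight distributions in Definition 1,*

$$Err(\hat S)\le(1+o(1))\frac{\ln(ns)}{ns},$$

*both in expectation and with probability $1-o(1)$.*

**Proof** Fix $\eta\in(0,1)$ and put $\kappa=1+\eta$. Constants may depend on $\eta$.

*Step 1: Heavy clusters.* For a vertex set $T$, let $N(T)$ be the sum of $\xi_{ij}$ over its cross pairs. Call a cluster $T$ of $\hat S$ *heavy* if $|T|\ge m$ and $N(T)\ge2\kappa\mu m|T|$.

Apply Lemma 3(a) with $\theta=1$ to the clusters of size below $m$. Their total noise is at most $2\mu m$ per vertex, plus $o(nm\mu)$. Since $G(S^*)=0$, Lemma 3(b) gives, with high probability,

$$\mu d(\hat S)\le N(\hat S)+o(nm\mu)\le2\kappa nm\mu+\sum_{T\text{ heavy}}N(T)+o(nm\mu).$$

We have $2m/n=\ln(ns)/(ns)$, and $\eta$ is arbitrary. So it suffices to prove that the nonnegative sum on the right has expectation $o(nm\mu)$.

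*Step 2: Making the labels nearly independent.* Let $U$ be the union of the heavy clusters. Number them $T_1,\dots,T_k$, where $k=\lfloor n/m\rfloor$ and empty sets are allowed. Let $c_i=l$ for $i\in T_l$, and $c_i=0$ outside $U$.

We use the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012). Reveal $U$, and then the labels of independent uniformly random vertices, one at a time. The average conditional entropy of a label starts at no more than $\ln(k+1)\le L$. Each step lowers it by the current average conditional mutual information between two labels.

Hence there is a fixed set $R$ of at most $n\sqrt\mu$ vertices for which $\mathcal F=(U,(c_i)_{i\in R})$ satisfies

$$\sum_{i\ne j}\mathrm{MI}(c_i;c_j\mid\mathcal F)\le nL/\sqrt\mu.$$

Given $\mathcal F$, let $\nu_i$ be the law of $c_i$, let $P_{ij}$ be the law of $(c_i,c_j)$, and let $Q_{ij}=\nu_i\otimes\nu_j$. Relative entropy is at least $\sum(\sqrt P-\sqrt Q)^2$. Also, $|P-Q|\le\tau P+(2/\tau)(\sqrt P-\sqrt Q)^2$ for $0<\tau\le1$. With $\tau=\mu^{1/4}$ and $|M_{ij}|\le2$, we obtain

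$$E\sum|M_{ij}|\,\big|P_{ij}(l,l')-Q_{ij}(l,l')\big|\le\tau E\,\Pi(\hat S)+\frac{4nL}{\tau\sqrt\mu}=o(nm\mu).\tag{5}$$

The sum runs over pairs $ij$ in $U$ and labels $l,l'$ that would misclassify them.

Let $\bar\Pi$ be the sum of $M_{ij}Q_{ij}(l\ne l')$ over inner pairs in $U$. By (5), $E\bar\Pi=O(nm\mu)$. Put $I_l=\{i\in U:0<\nu_i(l)\le1/L\}$. Every $i\in I_l$ has $\nu_i(l)\le(1-\nu_i(l))/(L-1)$, so

$$\sum_l\ \sum_{\substack{ij\text{ inner}\\ i\in I_l\text{ or }j\in I_l}}M_{ij}\nu_i(l)\nu_j(l)\le\frac{2\bar\Pi}{L-1}.\tag{6}$$

*Step 3: Inequalities for each label.* For $1\le l\le k$, we set up the data of Lemma 6 on $I_l$:

$$\pi_i=\frac{\nu_i(l)}m,\qquad z_i=\min\Big\{1,\frac{\ln(1/\nu_i(l))}L\Big\},\qquad w_l=\sum_{i\in U}\frac{\nu_i(l)}m.$$

On cross pairs let $v_{ij}=\sigma_{ij}^2$ and $u_{ij}=|M_{ij}|/\mu$. Otherwise let $v_{ij}=0$ and $u_{ij}=1$. This defines $H_l\le w_l$, $\alpha_l$ and $\beta_l$.

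Let $N_l$, $\Pi_l$ and $V_l$ be the conditional expectations of the sums of $\xi_{ij}/\mu$, $|M_{ij}|/\mu$ and $\sigma_{ij}^2$ over the cross pairs in $T_l$, each divided by $m^2$. Splitting $T_l$ along $S^*$ cannot raise the score. Together with heaviness, this gives

$$N_l\ge\Pi_l\ge V_l,\qquad N_l\ge2\kappa w_l.\tag{7}$$

We claim that there are numbers $\varepsilon_l\ge0$, determined by $\mathcal F$, with $E\sum_l\varepsilon_l=o(n/m)$ and

$$V_l\le w_l^2-\alpha_l+\varepsilon_l,\qquad\alpha_l+\beta_l\le\Pi_l-V_l+\varepsilon_l,\tag{8}$$

$$\theta N_l\le H_l+\theta^2V_l+\varepsilon_l\quad\text{for all }\theta\in[0,1].\tag{9}$$

The inequalities (8) hold without error if we compute $V_l$ and $\Pi_l$ from $Q_{ij}$ and omit the inner and diagonal terms of $\alpha_l+\beta_l$. Summed over $l$, the first change costs $o(n/m)$ in expectation by (5). The inner terms cost $o(n/m)$ by (6), and the diagonal terms cost at most $n/m^2$.

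For (9) we use a standard entropy bound. If $Ee^{f_x(W)}\le1$ for every $x$ in a finite set, then any random index $X$ has $Ef_X(W)\le\mathrm{Ent}(X)$. Indeed, if $p$ is the law of $X$, Jensen's inequality gives $E[f_X+\ln p(X)]\le\ln\sum_xp(x)Ee^{f_x}\le0$.

Let $\theta_l\in[0,1]$ maximize $\theta N_l-\theta^2V_l$, and let $\mathcal L$ be the set of labels where the maximum exceeds $H_l$. Let $X$ consist of $\mathcal F$ and the labels $c_i1_{\{c_i\in\mathcal L\}}$. Take

$$f_X=\sum_{l\in\mathcal L}\ \sum_{\text{cross }ij\text{ in }T_l}\big(2\mu\theta_l\xi_{ij}-\psi_{ij}(2\mu\theta_l)\big).$$

By (4) and $E\sum V_l\le E\sum\Pi_l=O(n/m)$,

$$Ef_X=Lm\,E\sum_{l\in\mathcal L}(\theta_lN_l-\theta_l^2V_l)+o(nL).$$

We have $\mathrm{Ent}(\mathcal F)\le n\ln2+|R|L=o(nL)$, and we bound the remaining entropy vertex by vertex. Labels with $\nu_i(l)>1/L$ contribute at most $\ln L$ in total, and the label $0$ contributes at most $1$. A label with $i\in I_l$ contributes at most $L\nu_i(l)z_i+e^{-L}$. Since $k\le e^L$,

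$$\mathrm{Ent}(X)\le Lm\,E\sum_{l\in\mathcal L}H_l+o(nL).$$

Comparing the last two displays proves (9).

*Step 4: Regular labels.* By (7) and (9) with $\theta=1/2$,

$$N_l\le4(H_l+\varepsilon_l)\le4(w_l+\varepsilon_l).\tag{10}$$

Call $l$ *regular* if $\varepsilon_l<\eta^2w_l/34$. By (10), the other labels contribute $o(n/m)$ to $E\sum N_l$.

Fix a regular label and drop its index. By (7) and (10), $H\ge w/2$, so $\theta=H/(\kappa w)$ lies in $[1/4,1]$. For this $\theta$, (9) gives $V\ge N/\theta-\kappa^2w^2/H-16\varepsilon$. Since $N\ge2\kappa w$,

$$V\ge\frac{\kappa^2w^2}H-16\varepsilon,\qquad N-V\le2\kappa w-\frac{\kappa^2w^2}H+16\varepsilon.$$

Combine these with (7), (8) and $(\kappa^2-1)w^2/H\ge(2\eta+\eta^2)w$. We get $w^2-\alpha\ge w^2/H$ and $0\le N-\Pi\le\Gamma-\eta^2w/2$. So Lemma 6 applies, and yields $B_l$, $r_l$ and $F_l$ with

$$F_l\ge N_l-\Pi_l+\eta^2w_l/2.\tag{11}$$

*Step 5: A design on $U$.* Keep $\mathcal F$ fixed. For regular $l$, put $\rho_l=F_l/u(B_l)$ and $\vartheta_l=z(B_l)/F_l$. Then

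$$\rho_l\vartheta_l^2r_l=1,\qquad\vartheta_l\tilde v(B_l)=u(B_l),\qquad\rho_l\pi(B_l)\le1.\tag{12}$$

Since $w_l\ge H_l\ge1$ and $\eta^2w_l/2\le F_l\le\pi(B_l)$, both $\rho_l$ and $\vartheta_l$ are $O(1)$, and $1/\rho_l=O(w_l)$.

Make $n_l$ copies of each regular label, where the $n_l$ are independent random roundings of $1/\rho_l$ with mean $1/\rho_l$. The number of possible copies is $O(n/m)$, which is below $e^L$. Put

$$t_i=\sum_{l:\,i\in B_l}n_l\rho_l\nu_i(l),\qquad\phi_i=\min\{1,Et_i/t_i\},$$

with $\phi_i=1$ if $t_i=0$. Because $B_l\subseteq I_l$, the variance of $t_i$ is $O(1/L)$. Hence $E[(1-\phi_i)t_i]=O(L^{-1/2})$.

Given the $n_l$, each $i\in U$ independently chooses at most one of the following options:

- an original label $l$ with $\nu_i(l)>1/L$, with probability $\nu_i(l)$;
- a particular copy of a regular label $l$ with $i\in B_l$, with probability $\phi_i\rho_l\nu_i(l)$.

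These probabilities sum to at most one, since $\phi_it_i\le Et_i$. Vertices with the same original label and the same true cluster form a cluster. Vertices with the same copy form a group, unless there are more than $2m$ of them. All remaining vertices are singletons.

It remains to choose the tilts. Every $A\subseteq B_l$ has $\tilde v(A)\le r_lz(A)$. By the max-flow min-cut theorem, we can therefore split each $\tilde v_{ij}$ between its endpoints so that

$$\sum_{j\in B_l}\pi_j\omega_{ij}\le r_lz_i,$$

where $\omega_{ij}\in[0,2]$ is the share of $i$ in $\tilde v_{ij}+\tilde v_{ji}$. The *load* of a vertex $i$ that chose a copy of $l$ is $(\vartheta_l^2/m)\sum_j\omega_{ij}$, summed over the vertices that chose the same copy. Call $i$ *overloaded* if its load exceeds $z_i+L^{-1/4}$. A cross pair in a group gets the tilt $2\mu\vartheta_l\chi_{ij}$, or the tilt $0$ if an endpoint is overloaded.

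This is a design with $h_i=Lz_i+L^{3/4}$ on the copies of $l$. Condition (D1) follows from conditional independence and $\rho_l\nu_i(l)=O(e^{-Lz_i})$. Condition (D2) follows from $\lambda_{ij}^2\sigma_{ij}^2/2\le(L/m)\vartheta_l^2\tilde v_{ij}$.

We now bound its value. If we ignore the factors $\phi_i$, the size limit and the overloads, then (12) gives

$$E\sum\lambda_{ij}\sigma_{ij}^2=2\mu m^2\sum_{l\text{ regular}}F_l=O(nm\mu).$$

Each copy has expected size at most $m$, so the factors $\phi_i$ cost $O(\mu m)\sum_iE[(1-\phi_i)t_i]=o(nm\mu)$.

Next, condition on the $n_l$ and on two vertices $i,j$ choosing a given copy. Its size has mean at most $m+2$ and variance at most $m$. By (12), the load of $i$ has mean at most $z_i+O(1/m)$ and variance $O(1/m)$, and likewise for $j$. As $m\ge L$, Chebyshev's inequality shows that the tilt is lost with probability $o(1)$.

Finally, cross pairs contribute at most $\mu m^2\sum\rho_lu(B_l)=\mu m^2\sum F_l$ to the expectation of $\Pi$. By (6), inner pairs contribute at most $(1+2/(L-1))\bar\Pi$. Thus

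$$\text{value}\ge\mu m^2\sum_{l\text{ regular}}F_l-(1+o(1))\bar\Pi-o(nm\mu).$$

*Step 6: Comparison.* Lemma 5 holds for all designs simultaneously, so it applies although ours depends on $W$ through $\mathcal F$. Replace the heavy clusters of $\hat S$ by the partition of $U$ that it provides. By Lemma 3(b), this raises $G$ by at most $o(nm\mu)$.

By (5), the partition of $U$ into heavy clusters has

$$E\,G=\mu m^2E\sum_l(N_l-\Pi_l)-E\bar\Pi+o(nm\mu).$$

Therefore $E\sum_l(N_l-\Pi_l)\ge E\sum_{l\text{ regular}}F_l-o(n/m)$. The irregular labels contribute $o(n/m)$ on the left, so (11) forces $E\sum_{l\text{ regular}}w_l=o(n/m)$. By (10), $E\sum_lN_l=o(n/m)$. This is the bound required in Step 1. ∎

### 5.4. Is the Bound Tight?

We first show that clusters below a critical size cannot be found by any method. Let $0<q<p<1$, and define

$$\ell(x)=x\ln\frac pq+(1-x)\ln\frac{1-p}{1-q},\qquad D=\ell(p).$$

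Thus $D$ is the relative entropy between Bernoulli laws with means $p$ and $q$. Assume that

$$p/q=O(1),\qquad(1-q)/(1-p)=O(1),\qquad nD\to\infty.\tag{13}$$

Then $\ell$ is bounded. For $X\sim\mathrm{Bernoulli}(p)$ we have $D=E[\ell(X)+e^{-\ell(X)}-1]$, and hence $E\ell(X)^2=O(D)$.

Put $L_*=\ln(nD)$ and $m_*=L_*/D$. This is the critical size found by Hajek et al. (2017) for a single cluster, adjusted for ordered pairs. Lemma 4 also holds with these parameters.

**Lemma 7** *Assume (13) and fix $\eta\in(0,1)$. Take a partition of $n'$ vertices, $n/L_*\le n'\le n$, into clusters of size at most $(1-\eta)m_*$. Permute the vertices uniformly at random to obtain $S^*$. Given $S^*$, draw independent Bernoulli variables $X_{ij}$ with mean $p$ on inner pairs and $q$ on cross pairs. Then the posterior probabilities $\hat p_{ij}=P(ij\in J(S^*)\mid X)$ satisfy $E\sum\hat p_{ij}^2=o(nm_*)$.*

**Proof** We drop the stars on $L$ and $m$. Let $S'$ be an independent copy of $S^*$. Put

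$$\Lambda(S')=\exp\sum_{ij\in J(S')}\ell(X_{ij}),\qquad Z=E_{S'}\Lambda(S'),\qquad Y=|J(S^*)\cap J(S')|.$$

Then $Y\le nm$ and $E\sum\hat p_{ij}^2=E[Y\Lambda(S')/Z]$. Since $Z$ is the density of $X$ relative to independent $\mathrm{Bernoulli}(q)$ variables, $P(Z<1/n)\le1/n$.

Let $\mathcal E$ be the event that, for all $S'$, the sum of $\ell(X_{ij})$ over $J(S^*)\cap J(S')$ is at most $DY+3nL^{3/4}$. It has high probability by Lemma 4(b). So it suffices to show, for each fixed $\gamma>0$, that

$$E\big[\Lambda(S')1_{\mathcal E}1_{\{Y\ge\gamma nm\}}\big]=o(1/n).$$

The factors of $\Lambda(S')$ on cross pairs have mean one and do not affect $\mathcal E$. Hence the left side is at most $e^{o(nL)}E[e^{DY}1_{\{Y\ge\gamma nm\}}]$.

Fix $S^*$. Its intersections with clusters of $S'$ that have at least $m/K$ vertices form a skeleton, labeled by at most $nK/m\le e^L$ clusters of $S'$. If the skeleton covers $u$ vertices, then $Y\le(1-\eta)mu+nm/K$. In particular, $Y\ge\gamma nm$ requires $u\ge(\gamma-o(1))n$.

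A given skeleton on $u$ vertices has probability at most

$$m^u\,(n'-u)!/n'!\le(em/n')^u\le e^{-Lu+o(nL)}.$$

Summing over skeletons with Lemma 4(a) gives the bound $e^{-(\eta\gamma-o(1))nL}$. ∎

**Theorem 3** *Let $s=\mu^2\to0$ and $ns\to\infty$. There are true partitions for which weights in $\{-1,1\}$ with means $\pm\mu$ give*

$$E\,Err(\hat S)\ge(1-o(1))\frac{\ln(ns)}{ns}.$$

**Proof** Here $p=(1+\mu)/2$ and $q=(1-\mu)/2$, so $m_*=(1+o(1))m$. Fix $\eta\in(0,1)$. Let $S^*$ be a uniformly random partition into clusters of size $\lfloor(1-\eta)m_*\rfloor$ and one remainder. Then $|J(S^*)|=(1-\eta+o(1))nm$.

By Lemma 3(b), $E|J(\hat S)|=O(nm)$. Lemma 7 and the Cauchy–Schwarz inequality give

$$E|J(\hat S)\cap J(S^*)|=E\sum_{ij\in J(\hat S)}\hat p_{ij}=o(nm).$$

Thus $E\,d_+(\hat S)=|J(S^*)|-o(nm)$.

Next, let each vertex independently choose one of $\lceil n/m\rceil$ groups uniformly at random. Dissolve groups larger than $m(1+L^{-1/4})$ into singletons, and tilt every joined cross pair by $2\mu$. This is a design with $h_i=L+L^{3/4}$. It joins $(1-o(1))nm$ cross pairs in expectation, each of variance $1-\mu^2$. Its value is therefore at least $(1-o(1))nm\mu-\mu|J(S^*)|$.

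Lemmas 5 and 3(b), together with our estimate of $d_+$, now give

$$E[N(\hat S)-\mu d_-(\hat S)]\ge(1-o(1))nm\mu.$$

Lemma 3(a) with $\theta=1+\eta$ turns this into $E\,d_-(\hat S)\ge nm/(1+\eta)-o(nm)$. Hence $E\,d(\hat S)\ge(2-2\eta-o(1))nm$. Some fixed $S^*$ attains at least this average, and $\eta$ is arbitrary. ∎

Theorems 2 and 3 show that the worst-case expected error is $(1+o(1))\ln(ns)/(ns)$. The bound (1) exceeds it by the factor $2\ln n/\ln(ns)$. This factor is at least two, and it is unbounded when $ns=n^{o(1)}$.

## 6. Is Correlation Clustering Optimal?

In the example above, correlation clustering misses the true clusters and also creates false ones. An estimator that declines to form small clusters can avoid the second kind of error.

Return to general $a,b,\mu_+,\mu_-$, which we now assume known. Put

$$X_{ij}=\frac{W_{ij}-a}{b-a},\qquad p=\frac{\mu_+-a}{b-a},\qquad q=\frac{\mu_--a}{b-a}.$$

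Fix $\eta\in(0,1)$ and let $\gamma=\eta/3$. Call $S$ *admissible* if

- each of its clusters is a singleton or has more than $(1+\eta)m_*$ vertices, and
- for every partition $S'$, the sum of $\ell(X_{ij})-(1-\gamma)D$ over $J(S)\setminus J(S')$ is at least $-n\sqrt{L_*}$.

The partition into singletons is always admissible. Let $\tilde S$ be an admissible partition that joins the most pairs. Let $d_0(t)$ be the number of inner pairs in true clusters of size at most $t$.

**Theorem 4** *Assume (13).*

*(a) Every model in Definition 1 satisfies $E\,d(\tilde S)\le d_0((1+\eta)m_*)+o(nm_*)$.*

*(b) For every estimator and every list of cluster sizes, some model with these sizes has expected loss at least $d_0((1-\eta)m_*)-o(nm_*)$.*

*Consequently, the minimax expected error rate is $(1+o(1))\ln(nD)/(nD)$.*

**Proof** We again drop the stars. By convexity and monotonicity, Bernoulli variables maximize the exponential moments that we need. Cross pairs have $Ee^{\ell(X_{ij})}\le1$. For a small constant $t>0$, inner pairs have

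$$Ee^{-t(\ell(X_{ij})-(1-\gamma)D)}\le e^{-t\gamma D+O(t^2D)}\le1.$$

Let $S^\circ$ be $S^*$ with all clusters of size at most $(1+\eta)m$ dissolved into singletons. By Markov's inequality and a union bound, with high probability its sums in the second condition are at least $-n\sqrt L/2$ for all $S'$ with at most two clusters. Lemma 1 then shows that $S^\circ$ is admissible. Writing $d_\pm=d_\pm(\tilde S)$, we conclude from $|J(\tilde S)|\ge|J(S^\circ)|$ that

$$d_+\le d_0((1+\eta)m)+d_-\le2nm+d_-.\tag{14}$$

For (a), it remains to show that $d_-=o(nm)$. Consider any $S$ that satisfies the size condition, and label its at most $e^L$ non-singleton clusters. Their intersections with true clusters $T$ that have at least $\max\{m,|T|\}/K$ vertices form a skeleton over $S^*$. Call the other vertices of non-singleton clusters *loose*.

By Lemma 4(a), at most $e^{Lu+o(nL)}$ partitions have $u$ loose vertices. So, with high probability, every such $S$ has $\sum\ell(X_{ij})\le Lu+o(nL)$, summed over its joined cross pairs. Admissibility of $\tilde S$, with $S'=S^*$, gives

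$$(1-\gamma)d_-\le mu+o(nm).$$

Let a loose vertex lie in the true cluster $T$. If $|T|\le\sqrt Km$, it is joined to at least $(1+\eta-K^{-1/2})m$ vertices outside $T$. Otherwise it is separated from at least $\sqrt Km/2$ vertices of $T$. Therefore

$$mu\le\frac{d_-}{1+\eta-K^{-1/2}}+\frac{2d_+}{\sqrt K}.$$

Since $(1-\gamma)(1+\eta)>1$, the last two displays and (14) give $d_-=o(nm)$.

For (b), use Bernoulli variables $X_{ij}$. Permute at random the $n'$ vertices in clusters of size at most $(1-\eta)m$, and keep the other clusters fixed. If $n'<n/L$, there is nothing to prove. Otherwise, on the pairs among these vertices, every estimator has average loss at least

$$E\sum\min\{\hat p_{ij},1-\hat p_{ij}\}\ge E\sum(\hat p_{ij}-\hat p_{ij}^2)=d_0((1-\eta)m)-o(nm)$$

by Lemma 7.

Finally, $d_0(t)\le nt$. For $t=(1\pm\eta)m$, clusters of size $\lfloor t\rfloor$ attain this asymptotically. Letting $\eta\to0$ gives the minimax rate. ∎

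For weights in $[-1,1]$ and $\mu_\pm=\pm\mu\to0$, we have $D=(2+o(1))s$. The minimax error is then $(1+o(1))\ln(ns)/(2ns)$, which is half the worst-case error of correlation clustering. This gap occurs even though correlation clustering is the maximum likelihood estimator for the weights of Theorem 3.

## 7. Conclusions and Future Work

We determined the worst-case error of correlation clustering for weak signals, including its leading constant, for arbitrary partitions and edge distributions. Clusters of size just below $\ln(ns)/(2s)$ attain the worst case, and an estimator that discards small clusters halves the error. We also gave a finite-sample bound that remains informative for sparse graphs.

Two questions remain. Theorem 2 assumes $s\to0$, and we have not determined the constant of correlation clustering for fixed $s$. In addition, our results concern exact optimization, as does (1). It would be interesting to find the best worst-case error achievable in polynomial time.
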